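# MINIMAX RATES AND IDENTIFICATION FOR FUNCTIONAL ADDITIVE QUANTILE REGRESSION WITH DISCRETELY OBSERVED CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how many noisy measurements per curve are needed to estimate a conditional quantile that is additive in principal component scores. Each of $n$ curves is measured at $N$ uniformly distributed times. The eigenfunctions and the measurement error law are unknown. For a fixed number of components with known Hölder smoothness $r\ge1$, we find the minimax rate on a compact set of scores, including its logarithmic factors. Under regularity conditions on the scores, leading eigenfunctions and response density, the result holds for all $N\ge2$ when the curves are bounded, and for $N\ge(\log n)^2$ when they are Gaussian. For a Lipschitz response density, the rate for observed scores is attainable if and only if $N\gtrsim n^{2/(2r+1)}$ when $r\le2$, and $N\gtrsim n^{r/(2r+1)}/\log n$ when $r>2$. The customary $n^{1/4}$ measurements are therefore not enough in the minimax sense. For every fixed $N$, a model imposed at one quantile level, or on a sufficiently short interval of levels, can fail to be identified, even for noiseless Brownian motion. In contrast, two noisy measurements identify a model imposed at all levels, even with infinitely many components. This last result assumes Gaussian curves with simple eigenvalues and analytic eigenfunctions, and continuous, summable components.

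*Key words and phrases:* Additive quantile regression, corrected score, functional data, identification, measurement error, minimax rate.

## 1. Introduction

Functional quantile regression describes how a chosen part of the distribution of a response $y$ depends on a random curve $X$; see Cardot, Crambes and Sarda (2005), Chen and Müller (2012) and Kato (2012). Let $X$ be a centered process on $[0,1]$ with covariance $G(t,t')=\sum_k\lambda_k\phi_k(t)\phi_k(t')$ and scores $\xi_k=\langle X,\phi_k\rangle$. Building on the additive mean models of Müller and Yao (2008) and Zhu, Yao and Zhang (2014), Zhang et al. (2021) proposed the model

$$Q_y(\tau|X)=\alpha(\tau)+\sum_{k=1}^s f_{k,\tau}(\zeta_k),\qquad \zeta_k=\Phi(\lambda_k^{-1/2}\xi_k).\tag{1.1}$$

We take $\Phi$ to be the normal distribution function. Their central question is when estimated scores are as good as true ones. They allow each of $n$ curves to be measured with error at $N$ times. For fixed $s$ and $r$-smooth components, they state the rate $n^{-r/(2r+1)}$ as soon as $N\gtrsim n^{1/4}$.

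That condition comes from eigenfunction estimation (Hall, Müller and Wang (2006)), where errors are averaged over subjects. A score, however, belongs to one subject, and it enters the quantile restriction through an indicator function. It is thus unclear how much can be gained by pooling subjects, and how large $N$ must be.

We answer both questions for fixed $s$. Let the conditional density of $y$ have Hölder smoothness $\gamma$ in $y$, and put $m=\min(r,\gamma+1)$. Under the conditions of Section 3.1, the minimax $L_2$ rate on a cube of scores is

$$\psi_{n,N}=n^{-r/(2r+1)}+\{N\min(N,\ell)\}^{-m/2},\qquad 
\ell=\begin{cases}\log n,& r>\gamma+1,\\ \log(e+nN^{-r-1/2}),& r\le\gamma+1.\end{cases}\tag{1.2}$$

This holds for all $N\ge2$ for bounded curves, and for $N\ge(\log n)^2$ for curves with sub-Gaussian supremum norm. Our estimator needs only two moments of the measurement errors. The lower bound holds even when these errors are normal and the law of $X$ is known. Additional subjects reduce the second term in (1.2) at most logarithmically, and never below $N^{-m}$.

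We then study identification for fixed $N$. For a class of processes that includes Brownian motion, the conditional quantiles near one level can be moved without changing the law of the data. If (1.1) holds at all levels, however, two measurements identify the model for a class of Gaussian processes that again includes Brownian motion.

Sparse-to-dense minimax theory is available for functional linear mean regression and for principal components (Yan and Yao (2026a,b)). In those problems, a bounded $N$ already gives polynomial rates. Jeon and Van Bever (2022) give upper bounds for additive mean regression on imperfectly observed variables, and Qin et al. (2026) correct functional quantile regression for measurement error. We know of no published minimax rate over the full range of $(n,N)$ for a scalar-on-function quantile model.

A related literature concerns errors in scalar covariates. Logarithmic rates under normal errors go back to Fan (1991) and Fan and Truong (1993); see Dattner, Reiß and Trabs (2016) for quantiles in deconvolution. Corrected scores were studied by Nakamura (1990). For linear quantile regression, Wang, Stefanski and Zhu (2012) correct a smoothed loss under parametric error laws, and Wei and Carroll (2009) use a model at all levels. The resolution $\min\{N,(N\log n)^{1/2}\}$ was found for binomial mixtures by Tian, Kong and Valiant (2017) and Vinayak et al. (2019), whose results are the closest antecedent of (1.2). We use their idea of matching moments, and the idea of estimating a polynomial approximation without bias (Lepski, Nemirovski and Spokoiny (1999)). Here the function to be approximated contains the unknown quantile surface, and the score density need not be smooth.

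Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. The Supplementary Material, included below, gives all proofs.

## 2. Proposed Methodology

Let $(y_i,X_i)$, $i\le n$, be independent copies of $(y,X)$, with $n\ge3$. We observe $y_i$, the times $t_{ij}$, and

$$W_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,N,\quad N\ge2.$$

Fix $\tau$ and $s$. Absorbing the intercept and the transformation into the components, we write (1.1) as

$$Q_y(\tau|X)=g(\xi)=\sum_{k=1}^sf_k(\xi_k),\qquad \xi=(\xi_1,\dots,\xi_s)^T.$$

For $\rho>0$, let $\|f\|_{\mathcal H_\rho}$ be the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\rho\rceil-1$ and the Hölder constant, of order $\rho-\lceil\rho\rceil+1$, of the last of them. Smoothness in $\zeta_k$ implies the same smoothness in $\xi_k$. Fix $r\ge1$, $\gamma>0$, $a>0$ and $B\ge1$, and define

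$$\mathcal G=\Big\{\sum_{k=1}^sf_k(u_k):\ \max_k\|f_k\|_{\mathcal H_r(\mathbb R)}\le B\Big\},\qquad \mathcal C=[-a,a]^s.$$

We write $\|\cdot\|$ and $\|\cdot\|_{\mathcal C}$ for the $L_2$ norms on $[0,1]$ and $\mathcal C$. Put $M=\lfloor N/2\rfloor$.

We first estimate the eigenfunctions from $\lfloor n/2\rfloor$ subjects. Let $\Pi_J(t,t')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $m/2$ on $J$ equal cells. Set

$$\tilde X_i^{(1)}=\frac1M\sum_{j=1}^MW_{ij}\Pi_J(t_{ij},\cdot),\qquad \tilde X_i^{(2)}=\frac1M\sum_{j=M+1}^{2M}W_{ij}\Pi_J(t_{ij},\cdot).$$

Let $\hat G$ be the symmetrized average of $\tilde X_i^{(1)}\otimes\tilde X_i^{(2)}$. Its leading $s$ eigenfunctions, with values clipped to $[-B,B]$, form the vector $\hat\phi=(\hat\phi_1,\dots,\hat\phi_s)^T$.

Now consider one of the remaining subjects, and drop the index $i$. Given $X$ and $\hat\phi$, the vectors $Z_j=W_j\hat\phi(t_j)$ are independent with mean $\tilde\xi=\int X\hat\phi$. For a smooth vector-valued function $\mathbf p$ on $\mathbb R^s$, define

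$$\mathcal U\mathbf p=\sum_{k=0}^M\frac{(M-k)!}{M!}\sum_{1\le j_1<\dots<j_k\le M}D^k\mathbf p(0)[Z_{j_1},\dots,Z_{j_k}].\tag{2.1}$$

This U-statistic is conditionally unbiased for the Taylor polynomial of $\mathbf p$ of degree $M$, evaluated at $\tilde\xi$.

We apply (2.1) to a band-limited version of the quantile score. Fix real Schwartz functions $R$ and $V$ on $\mathbb R^s$ with the following properties. The function $R$ is a probability density, is positive on $\{|v|\le2\}$, and has Fourier transform supported in the unit ball. The Fourier transform of $V$ is one on the unit ball and zero outside the ball of radius two. Write $R_\omega(v)=\omega^sR(\omega v)$, and similarly for other kernels.

Consider the additive functions on $\mathcal C$ whose components are piecewise polynomials of degree less than $r$ on $K$ equal cells. Let $\mathbf b$ be an orthonormal basis of this space, extended by zero outside $\mathcal C$, and let $\mathbf w=R_\omega*\mathbf b$. For a candidate $\bar g\in\mathcal G$, put

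$$\mathbf q_y(u)=[1\{y\le\bar g(u)\}-\tau]\,\mathbf w(u),\qquad \mathbf p_y=V_\omega*\mathbf q_y,\qquad \mathbf S(\bar g)=I\cdot\mathcal U\mathbf p_y,$$

where

$$I=1\Big\{M^{-1}\sum_{j=M+1}^{2M}\min(W_j^2,A^2)\le4B^2\Big\}.$$

The factor $I$ discards very large curves, and equals one when $A=B$. It does not disturb the quantile restriction, because that restriction holds conditionally on the whole curve.

Finally, number the remaining subjects $1,\dots,n'$, where $n'=\lceil n/2\rceil$. We make one pass of projected stochastic approximation (Nemirovski et al. (2009)). Starting from $g_1=0$, let

$$g_{i+1}\in\underset{\bar g\in\mathcal G}{\operatorname{argmin}}\Big\|\bar g-g_i+\frac{\mathbf b^T\mathbf S_i(g_i)}{\mu(i+1)}\Big\|_{\mathcal C}.\tag{2.2}$$

The minimizers agree on $\mathcal C$, and we take the one with smallest $L_2$ norm under the standard normal law. The estimators are $\hat g=g_{n'+1}$ and $\hat Q(x)=\hat g(\int x\hat\phi)$.

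## 3. Asymptotic Properties

We first bound the error of $\hat Q$, then show that the bound cannot be improved, and then turn to identification.

### 3.1. Convergence rate

**(C1) Condition on the functional predictor:** $EX=0$ and $E\exp(\|X\|_\infty^2/B^2)\le2$. For $k\le s$, $\lambda_k-\lambda_{k+1}\ge1/B$ and $\|\phi_k\|_{\mathcal H_{m/2}}\le B$. The vector $\xi$ has a density bounded by $B$, and

$$P(\xi\in\mathcal A,\ \|X\|_\infty\le B)\ge \operatorname{vol}(\mathcal A)/B\quad\text{for all Borel sets }\mathcal A\subset\mathcal C.\tag{3.1}$$

For large $B$, this holds for any centered Gaussian process with continuous paths, $\lambda_1>\dots>\lambda_{s+1}$, and leading eigenfunctions in $\mathcal H_{m/2}$. In general, the scores may be dependent and the paths may be rough.

**(C2) Condition on the random error:** Given $X$, the error $y-g(\xi)$ has a distribution function $F_X$ with $F_X(0)=\tau$, $F_X'(0)\ge1/B$ and $\|F_X'\|_{\mathcal H_\gamma(\mathbb R)}\le B$.

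**(C3) Condition on the component functions:** $g\in\mathcal G$.

**(C4) Condition on the measurements:** Given $(y,X)$, the pairs $(t_j,\varepsilon_j)$ are i.i.d., with a law that does not depend on $y$, and $t_j$ is uniform on $[0,1]$. Moreover, $E(\varepsilon_j|t_j,X)=0$ and $E(\varepsilon_j^2|t_j,X)\le B^2$.

With $\gamma=1$, (C2) corresponds to the error condition of Zhang et al. (2021), with the smoothness imposed on the whole line.

The conditions are unchanged when the sign of $\phi_k$ is reversed and $f_k$ is reflected. We choose the sign that brings $\phi_k$ closer to $\hat\phi_k$. In this subsection, constants depend only on $(\tau,s,r,\gamma,a,B)$.

**Lemma 1.** *Under (C1) and (C4), $E\|\hat\phi_k-\phi_k\|^2\le C\{(1+J/N)^2/n+J^{-m}\}$ for $k\le s$.*

Let $\mathcal P$ be the class of models satisfying (C1)–(C4), and let $\mathcal P_b$ be the subclass with $\|X\|_\infty\le B$ almost surely. The loss of an estimator is defined by

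$$L(\hat Q)^2=E_X\big[\{\hat Q(X)-g(\xi)\}^2\,1(\xi\in\mathcal C)\big],$$

where the expectation is over a new curve.

**Theorem 1.** *Take $J=\lceil Nn^{1/(8r+4)}\rceil$, $\omega=c_1\psi_{n,N}^{-1/m}$ and $K=\lceil c_2\psi_{n,N}^{-1/r}\rceil$, with suitable positive constants $c_1,c_2$ and $\mu$. For every $\epsilon>0$, there is a constant $C_\epsilon$ such that*

$$P\{L(\hat Q)+\|\hat g-g\|_{\mathcal C}>C_\epsilon\psi_{n,N}\}\le\epsilon$$

*in each of the following cases:*

*(i) $A=B$, the model is in $\mathcal P_b$, and $n\ge3$, $N\ge2$;*

*(ii) $A=B(2\log n)^{1/2}$, the model is in $\mathcal P$, and $n\ge3$, $N\ge(\log n)^2$.*

**Remark 1.** Components centered on $[-a,a]$ are orthogonal in $L_2(\mathcal C)$, so each is estimated at rate $\psi_{n,N}$. Threshold their estimated norms at a level of larger order than $\psi_{n,N}$ and of smaller order than the least nonzero norm. This consistently selects the components that are nonconstant on $[-a,a]$.

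### 3.2. Lower bounds and the required number of measurements

**Theorem 2.** *Let the measurement errors be i.i.d. $N(0,\sigma^2)$, independent of all other variables, with $\sigma>0$ known.*

*(i) Fix a law of $X$ satisfying (C1) under which $\xi_1$ is independent of $X-\xi_1\phi_1$ and has a density that is positive and infinitely differentiable on $[-a,a]$. If $B$ is large enough, there is $c>0$ such that, for all $n\ge3$ and $N\ge2$,*

$$\inf_{\hat Q}\sup P\Big(L(\hat Q)\ge c\big[n^{-r/(2r+1)}+\{\ell\max(N,\ell)\}^{-m/2}\big]\Big)\ge\frac18.$$

*The supremum is over conditional laws of $y$ that satisfy (C2)–(C3) and depend on $X$ only through $\xi_1$.*

*(ii) If $B$ is large enough, there is $c>0$ such that, for all $n\ge3$ and $N\ge2$,*

$$\inf_{\hat Q}\sup P\{L(\hat Q)\ge c\psi_{n,N}\}\ge\frac18,$$

*where the supremum is over the models in $\mathcal P_b$ with these measurement errors.*

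When $N\gtrsim\ell$, the bound in (i) has order $\psi_{n,N}$. Thus Theorem 1(ii) is sharp for each individual Gaussian process satisfying (C1). The proof of (i) also applies to a fixed grid of times.

**Corollary 1.** *For large $B$, $\psi_{n,N}$ is the minimax rate over $\mathcal P_b$, and over $\mathcal P$ when $N\ge(\log n)^2$. In either case, the rate $n^{-r/(2r+1)}$ is attainable if and only if*

$$N\gtrsim\begin{cases}n^{2/(2r+1)},& r\le\gamma+1,\\[2pt] n^{2r/\{(\gamma+1)(2r+1)\}}/\log n,& r>\gamma+1.\end{cases}$$

The corollary follows by comparing the two terms of (1.2).

**Remark 2.** For $\gamma=1$, the exponent in Corollary 1 is smallest at $r=2$, where it equals $2/5$. At $N\asymp n^{1/4}$, the minimax rate is $(n^{1/4}\log n)^{-\min(r,2)/2}$. For $r>3/2$, Brownian motion and the response laws in our proof satisfy the model conditions of Theorem 1 in Zhang et al. (2021), with common constants. Hence no estimator attains the rate stated there uniformly under those conditions. The discrepancy arises in their Lemma 1, which bounds the mean squared error of a transformed score by $Ck^2/n$. For a Gaussian curve with normal errors, $\xi_{i1}$ has conditional variance at least $c/N$ given all measurements of the curves.

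**Remark 3.** Suppose instead that $E(y|X)=g(\xi)$ and $E(y^2|X)$ is bounded. Replace $1\{y\le\bar g(u)\}-\tau$ by $\bar g(u)-y$, and take $m=r$ throughout, with the second form of $\ell$. The proof of Theorem 1 then applies with an extra factor $1+|y|$ in its pointwise bounds. Thus $N\gtrsim n^{2/(2r+1)}$ suffices for the mean, for every $r$. Beyond $r=\gamma+1$, smoother components lower this requirement for the mean but raise the requirement for a quantile.

### 3.3. Identification from sparse designs

In this subsection, the times and measurement errors are independent of $(y,X)$, and the errors may be zero.

**(C5) Condition on local variation:** $X=X^\circ+\sum_{j=0}^NU_je_j$, where $X^\circ,U_0,\dots,U_N$ are independent. Each $U_j$ has a bounded density and its support is an interval. The $e_j$ are bounded functions, and the sets $\{e_j\neq0\}$ are disjoint. The function $g$ is continuously differentiable. There are an open interval $\mathcal Y$ and $c>0$ such that $\sum_kf_k'(u_k)\langle e_j,\phi_k\rangle\ge c$ for every $j$ and every $u$ in the support of $\xi$ with $g(u)\in\mathcal Y$.

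**Theorem 3.** *Assume (C2), (C3) and (C5). Suppose $F_X'$ is bounded away from zero on each compact set, uniformly in $X$. For every compact $\mathcal Y_0\subset\mathcal Y$, there is $\delta>0$ with the following property. Let $h(X)$ be measurable, with $|h|\le\delta$, and $h(X)=0$ when $g(\xi)\notin\mathcal Y_0$. Then there is a conditional law of $y$ given $X$ that yields the same law of $\{y,(t_j,W_j)_{j\le N}\}$ and has quantiles*

$$\tilde Q_y(\tau'|X)=Q_y(\tau'|X)+h(X)\qquad\text{for all }|\tau'-\tau|\le\delta.$$

*Its error distribution satisfies (C2), possibly with a larger $B$.*

**Remark 4.** Consider the Lévy–Ciesielski series in Schauder functions, with i.i.d. standardized coefficients. Normal coefficients give Brownian motion, and uniform coefficients give a bounded process with the same covariance. Let $g=f_1(\xi_1)$, with $f_1'$ continuous and positive. Since $\phi_1>0$ on $(0,1]$, (C5) holds for every $N$, with the $e_j$ taken from one fine level of the series.

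For Brownian motion, $\mathcal Y$ can be any open interval whose closure lies in the range of $f_1$. Every sufficiently small change of $f_1$ on a given compact set is then undetectable. For the bounded process, we can take $\mathcal Y=\mathbb R$, so every sufficiently small $h$ is allowed. This includes functions of $\xi_2$, so even the set of relevant components is unidentified.

The conclusion is reversed when the model holds at all levels.

**(C6) Condition on the quantile process:** $X$ is a centered Gaussian process with continuous paths. Its nonzero eigenvalues are simple, and their eigenfunctions are real analytic on $(0,1)$. Model (1.1) holds for every $\tau\in(0,1)$, with $s\le\infty$, $f_{k,\tau}\in C[0,1]$, $Ef_{k,\tau}(\zeta_k)=0$ and $\sum_k\|f_{k,\tau}\|_\infty<\infty$.

**Theorem 4.** *Let $N=2$, with independent uniform times. Let the measurement errors be i.i.d. and independent of the times, with mean zero, finite variance and otherwise unknown law. Among models satisfying (C6), the law of $(y,t_1,W_1,t_2,W_2)$ determines the joint law of $(y,X)$.*

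**Remark 5.** One measurement is not enough, since it does not determine the covariance. Theorem 4 also does not yield fast rates. The response laws in the proof of Theorem 2(i) satisfy (1.1) at all levels with continuous components. Hence, for fixed $N$ and normal measurement errors, the minimax rate remains at best logarithmic.

## 4. Conclusion

For a fixed number of components and under (C1)–(C4), we have determined the cost of observing the curves discretely and with noise. It depends on the smoothness of the response density as well as that of the components. With few measurements per curve, identification depends on the set of levels at which the model is imposed.

We have not determined the rate for diverging $s$, or for Gaussian curves with $N<(\log n)^2$. The upper bound uses random times and known smoothness constants. The estimator was built to establish the rate, and we have not studied it numerically.

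## Supplementary Material

We write $|\cdot|$ for the Euclidean norm and $\|D^k\mathbf p(u)\|$ for the norm of a multilinear map. The constants $c$ and $C$ may change from line to line.

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Given $X_i$, the functions $\tilde X_i^{(1)}$ and $\tilde X_i^{(2)}$ are independent with mean $\Pi_JX_i$. Since $\|\Pi_J(t,\cdot)\|^2\le CJ$, their squared norms have conditional mean at most $C(1+J/N)(1+\|X_i\|^2)$. Therefore

$$E\|\hat G-\Pi_JG\Pi_J\|_{\rm HS}^2\le C(1+J/N)^2/n.$$

Put $\Delta=\|\hat G-\Pi_JG\Pi_J\|_{\rm HS}+J^{-m/2}$. For $k\le s$, we have $\|\Pi_J\phi_k-\phi_k\|\le CJ^{-m/2}$, and hence $\|(\hat G-\lambda_k)\phi_k\|\le C\Delta$. The Courant–Fischer formula gives $\hat\lambda_j\le\lambda_j+\Delta$ for all $j$. Testing on the span of $\phi_1,\dots,\phi_j$ gives $\hat\lambda_j\ge\lambda_j-C\Delta$ for $j\le s$.

If $\Delta$ is below a small constant, every eigenvalue of $\hat G$ other than $\hat\lambda_k$ is thus at least $1/(2B)$ from $\lambda_k$. The part of $\phi_k$ orthogonal to the $k$th eigenfunction of $\hat G$ then has norm at most $C\Delta$. Clipping cannot increase the distance to $\phi_k$, so $\|\hat\phi_k-\phi_k\|\le C\Delta$. For larger $\Delta$, this bound is trivial. ∎

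**Lemma S1.** *Let $Z_1,\dots,Z_M$ be i.i.d. with mean $u$ and $E|Z_1-u|^2\le v$. If $\mathbf P$ is a polynomial of degree at most $M$, then*

$$E\,\mathcal U\mathbf P=\mathbf P(u),\qquad E|\mathcal U\mathbf P|^2\le\sum_{k=0}^M\frac{(ev/M)^k}{k!}\|D^k\mathbf P(u)\|^2.$$

**Proof.** The statistic $\mathcal U\mathbf P$ is symmetric, is affine in each $Z_j$, and equals $\mathbf P(z)$ when all $Z_j=z$. By polarization, these properties determine it. Hence (2.1) is unchanged if we replace $D^k\mathbf P(0)$ by $D^k\mathbf P(u)$ and $Z_j$ by $Z_j-u$.

This is the decomposition of Hoeffding (1948). Terms with different index sets are orthogonal, and those with $k\ge1$ have mean zero. The terms of order $k$ contribute at most

$$\binom Mk\Big\{\frac{(M-k)!}{M!}\Big\}^2v^k\|D^k\mathbf P(u)\|^2$$

to the second moment. Finally, $M!/(M-k)!\ge(M!)^{k/M}\ge(M/e)^k$. ∎

The next lemma treats $\hat\phi$ as fixed. It does not use the fact that the $\phi_k$ are eigenfunctions.

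**Lemma S2.** *There are positive constants $c_0\le1$, $\mu$ and $C_0$ with the following property. Assume (C2)–(C4) and (3.1), and let $\xi$ have density at most $2B$. Suppose that $A\ge B$ and, almost surely,*

$$\|X\|_\infty\le A,\qquad|\tilde\xi-\xi|\le d\le1/\omega,\qquad1\le K\le c_0\omega,\qquad\omega\le c_0N/A.$$

*Then, for every $\bar g\in\mathcal G$, with $h=\bar g-g$,*

$$E|\mathbf S(\bar g)|^2\le C_0K\{1+(K/\omega)e^{C_0\omega^2/N}\},\tag{S.1}$$

$$\int_{\mathcal C}h\,\mathbf b^TE\mathbf S(\bar g)\ge\mu\|h\|_{\mathcal C}^2-C_0(K^{-2r}+\omega^{-2m}+d^2).\tag{S.2}$$

**Proof.** *Step 1: kernels and basis.* Let $H(v)=(1+|v|)^{-s-2}$. Integrating by parts $s+2$ times in the Fourier inversion formula gives, for all $k\ge0$,

$$\|D^kV(v)\|\le C(k+1)^{s+2}2^kH(v)\le C3^kH(v).\tag{S.3}$$

Since $|\tilde\xi-\xi|\le1/\omega$ and $\xi$ has a bounded density,

$$H_\omega(\tilde\xi-u)\le CH_\omega(\xi-u),\qquad EH_\omega(\xi-u)\le C.\tag{S.4}$$

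Centered components are orthogonal on $\mathcal C$. The usual inequalities for polynomials on a cell therefore give $|\mathbf b|^2\le CK$ and, inside each cell, $\|D\mathbf b\|^2\le CK^3$. In particular, $|\mathbf w|^2\le CK$.

When $K|v|\le1$, the set of $u$ for which the segment from $u$ to $u-v$ meets a cell boundary has volume at most $CK|v|$. Splitting the integral accordingly gives

$$\int|\mathbf w(u-v)-\mathbf w(u)|^2du\le\int|\mathbf b(u-v)-\mathbf b(u)|^2du\le CK^2|v|.\tag{S.5}$$

When $K|v|>1$, the same bound follows from $\int|\mathbf b|^2\le CK$.

*Step 2: Taylor truncation.* Let $\mathbf P_y$ be the Taylor polynomial of $\mathbf p_y$ at zero of degree $M$, so that $\mathcal U\mathbf p_y=\mathcal U\mathbf P_y$. By (S.3), $\|D^k\mathbf p_y\|\le CK^{1/2}(3\omega)^k$ everywhere.

Put $x=3\omega|\tilde\xi|$. Since $|\tilde\xi|\le\sqrt sBA$ and $N\le3M$, we have $x\le M/12$ for small $c_0$. Using $x^j/j!\le2^{-j}e^{2x}$, we obtain, for $0\le k\le M$,

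$$\|D^k(\mathbf p_y-\mathbf P_y)(\tilde\xi)\|\le CK^{1/2}(3\omega)^k\frac{x^{M+1-k}}{(M+1-k)!}\le CK^{1/2}(6\omega)^ke^{-M/2}\le C(6\omega)^k\omega^{-m}.\tag{S.6}$$

The last step uses $K\le\omega\le3M$.

*Step 3: screening.* Let $\pi(X)=E(I|X)$. If $\|X\|_\infty\le B$, Markov's inequality gives $\pi(X)\ge1/2$.

Clipping $W_j$ to $[-A,A]$ does not increase its distance from $X(t_j)$. Thus, if $\|X\|\ge6B$,

$$E\{\min(W_j^2,A^2)|X\}\ge(\|X\|-B)^2\ge\max(8B^2,\|X\|^2/2).$$

Chernoff's lower tail bound then gives $\pi(X)\le\exp\{-M\|X\|^2/(16A^2)\}$. Consequently, for any fixed $C'$ and sufficiently small $c_0$,

$$\pi(X)\exp\{C'\omega^2(1+\|X\|^2)/M\}\le\exp(C\omega^2/N)\quad\text{almost surely}.\tag{S.7}$$

*Step 4: second moment.* Define

$$\Omega=\int H_\omega(v)|\mathbf q_y(\xi-v)-\mathbf q_y(\xi)|\,dv.$$

For $k\ge1$, $D^kV_\omega$ integrates to zero. Hence (S.3) and (S.4) give $\|D^k\mathbf p_y(\tilde\xi)\|\le C(3\omega)^k\Omega$. Because $\bar g$ is Lipschitz,

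$$|\mathbf q_y(\xi-v)-\mathbf q_y(\xi)|\le|\mathbf w(\xi-v)-\mathbf w(\xi)|+CK^{1/2}1\{|y-\bar g(\xi)|\le C|v|\}.$$

By (S.5) and the bounds on the two densities, the right side has second moment at most $CK^2|v|$. The Cauchy–Schwarz inequality yields $E\Omega^2\le CK^2/\omega$.

Given $(y,X)$, the factor $I$ is independent of $Z_1,\dots,Z_M$, and $E(|Z_1|^2|y,X)\le C(1+\|X\|^2)$. Lemma S1 and (S.6) give

$$E(|\mathbf S|^2|y,X)\le CK+C(\Omega^2+\omega^{-2m})\,\pi(X)\exp\{C'\omega^2(1+\|X\|^2)/M\}.$$

Now (S.7) proves (S.1).

*Step 5: smoothing bias.* Let $\theta=\int_{\mathcal C}h\mathbf b$, $h_K=\theta^T\mathbf b$ and $\tilde h=R_\omega*h_K$. The left side of (S.2) is $\theta^TE\mathbf S$. Put

$$\Lambda_X(u)=F_X\{\bar g(u)-g(\xi)\}-\tau,$$

where $X$, and hence $\xi$, is held fixed as $u$ varies. Lemma S1 and (S.6) give

$$\theta^TE\mathbf S=E\big[\pi(X)\{V_\omega*(\Lambda_X\tilde h)\}(\tilde\xi)\big]+O(\omega^{-m}\|h\|_{\mathcal C}).$$

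Both $F_X$ and $\bar g$ have bounded $\mathcal H_m$ norm, and $m\ge1$, so the same is true of $\Lambda_X$. Its Taylor polynomial $T$ at $\tilde\xi$, of degree $\lceil m\rceil-1$, satisfies $|\Lambda_X(u)-T(u)|\le C|u-\tilde\xi|^m$.

The Schwartz function $T\tilde h$ has Fourier transform supported in the ball of radius $\omega$. Convolution with $V_\omega$ therefore reproduces it exactly, and

$$|\{V_\omega*(\Lambda_X\tilde h)\}(\tilde\xi)-\Lambda_X(\tilde\xi)\tilde h(\tilde\xi)|\le C\omega^{-m}\int H_\omega(\tilde\xi-u)|\tilde h(u)|\,du.$$

Using (S.4) and $\int|\tilde h|\le C\|h\|_{\mathcal C}$, we obtain

$$\theta^TE\mathbf S=E\{\pi(X)\Lambda_X(\tilde\xi)\tilde h(\tilde\xi)\}+O(\omega^{-m}\|h\|_{\mathcal C}).\tag{S.8}$$

*Step 6: monotonicity.* By (C2) and the boundedness of $\mathcal G$,

$$\Lambda_X(\tilde\xi)=\rho(X)\{\bar g(\tilde\xi)-g(\xi)\}=\rho(X)\{h(\tilde\xi)+O(d)\},\qquad c\le\rho(X)\le B.$$

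The expectation in (S.8) is therefore

$$\int_{\mathcal C}h_K(u)\,E\big[\pi(X)\rho(X)R_\omega(\tilde\xi-u)\{h(\tilde\xi)+O(d)\}\big]du.$$

For $u\in\mathcal C$, consider the event $\{|\xi-u|\le1/\omega,\ \xi\in\mathcal C,\ \|X\|_\infty\le B\}$. On this event, $\pi\rho R_\omega(\tilde\xi-u)\ge c\omega^s$. By (3.1), it follows that $E\{\pi\rho R_\omega(\tilde\xi-u)\}\ge c_*>0$.

Next, (S.4) gives $E\{R_\omega(\tilde\xi-u)|\tilde\xi-u|^j\}\le C\omega^{-j}$ for $0\le j\le r$. Taylor's formula gives

$$|h(\tilde\xi)-h_K(u)|\le|h(u)-h_K(u)|+\sum_{1\le j<r}\|D^jh(u)\|\,|\tilde\xi-u|^j+C|\tilde\xi-u|^r.$$

Approximate $h$ by its Taylor polynomial on each cell, and apply the inverse inequality for polynomials. This yields

$$\|h-h_K\|_{\mathcal C}\le CK^{-r},\qquad\|D^jh\|_{\mathcal C}\le CK^j(\|h\|_{\mathcal C}+K^{-r}),\quad1\le j<r.$$

Combining these bounds,

$$\theta^TE\mathbf S\ge c_*\|h_K\|_{\mathcal C}^2-C\|h\|_{\mathcal C}\{K^{-r}+\omega^{-m}+d+(K/\omega)\|h\|_{\mathcal C}\}.$$

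We have $\|h_K\|_{\mathcal C}^2\ge\|h\|_{\mathcal C}^2-CK^{-2r}$ and $K/\omega\le c_0$. For small $c_0$, Young's inequality gives (S.2) with $\mu=c_*/2$. ∎

**Proof of Theorem 1.** Write $\psi=\psi_{n,N}$. Both losses are bounded by a constant, so we may assume that $\psi$ is below a small constant depending on $\epsilon$. In particular, $n$ is large.

Take $c_2=c_0c_1/2$, so that $1\le K\le c_0\omega$. By (1.2), $\omega^2\le c_1^2N\min(N,\ell)$, and $\ell\le2\log n$. For small $c_1$, this gives $\omega\le c_0N/A$ in both cases of the theorem. Also, $\psi\omega\le1$.

Lemma 1 and the choice of $J$ give

$$E\|\hat\phi_k-\phi_k\|^2\le C\psi^2n^{-1/(8r+4)}(\log n)^m.$$

Hence the event $\sqrt sA\max_k\|\hat\phi_k-\phi_k\|\le\psi$ has probability tending to one, uniformly over the class. With probability at least $1-2/n$, all $n'$ remaining curves satisfy $\|X_i\|_\infty\le A$.

Condition on $\hat\phi$ and on these two events. The remaining subjects are still i.i.d. Conditioning on $\|X\|_\infty\le A$ preserves (C2)–(C4) and (3.1), and at most doubles the density of $\xi$. Thus Lemma S2 applies with $d=\psi$.

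Let $v_*$ be the right side of (S.1), let $\beta=C_0(K^{-2r}+\omega^{-2m}+d^2)\le C\psi^2$, and let $E_i=E\|g_i-g\|_{\mathcal C}^2$. Projection onto a closed convex set is nonexpansive, so (2.2) gives

$$E_{i+1}\le\frac{i-1}{i+1}E_i+\frac{2\beta}{\mu(i+1)}+\frac{v_*}{\mu^2(i+1)^2}.$$

Multiplying by $i(i+1)$ and summing yields $E_{n'+1}\le\beta/\mu+v_*/(\mu^2n')$.

It remains to show that $v_*\le Cn\psi^2$. Since $\psi^{2+1/r}\ge1/n$, we have $K\le Cn\psi^2$. Put $\epsilon_0=C_0c_1^2$, which we may take as small as needed. We must bound

$$\varrho=K^2e^{\epsilon_0\ell}/(\omega n\psi^2).$$

If $r>\gamma+1$, let $\nu=1/m-1/r>0$. Then

$$\varrho\le C\psi^{-(2+1/r-\nu)}n^{\epsilon_0-1}\le Cn^{\epsilon_0-\nu r/(2r+1)},$$

which is bounded for small $\epsilon_0$.

If $r\le\gamma+1$, let $x=nN^{-r-1/2}$ and take $\epsilon_0\le1/2$. Then $\varrho\le C(e+x)^{1/2}\omega^{2r+1}/n$. For $x\le1$, use $\omega^{2r+1}\le Cn$. For $x>1$, use $\omega^{2r+1}/n\le C\{\log(e+x)\}^{r+1/2}/x$. Again $\varrho$ is bounded.

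Finally, $\hat g$ is Lipschitz, so

$$L(\hat Q)\le B^{1/2}\|\hat g-g\|_{\mathcal C}+C\max_k\|\hat\phi_k-\phi_k\|.$$

Markov's inequality completes the proof. ∎

### S2. Proof of Theorem 2

We use Assouad's lemma (Tsybakov (2009), Theorem 2.12). Suppose the laws $P_\theta$, $\theta\in\{0,1\}^q$, have total variation distance at most $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\theta$ has expected Hamming error at least $q/4$ for some $\theta$. Its error is consequently at least $q/8$ with probability at least $1/8$.

In each family below, the coordinates of $\theta$ change the quantile on disjoint sets, and each contributes at least $c\delta^2/q$ to the squared loss. Rounding an estimator to the nearest member of the family then gives $L(\hat Q)\ge c\delta$ with probability at least $1/8$, for some $\theta$.

Fix a smooth function $b:\mathbb R\to[0,1]$ supported in $[0,4]$ and equal to one on $[1,3]$. For $0<w\le2a/5$, put

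$$q=\lfloor2a/(5w)\rfloor,\qquad b_j^0(u)=b\{(u+a)/w-5(j-1)\},\quad j=1,\dots,q.$$

*Step 1: the first term.* Take $w\asymp n^{-1/(2r+1)}$ and $\delta=cw^r$. Let $y$ be $\delta\sum_j\theta_jb_j^0(\xi_1)$ plus an independent normal error with $\tau$th quantile zero. Even if $X$ is observed, neighboring laws have Kullback–Leibler divergence at most $Cn\delta^2w$. For small $c$, this gives the lower bound $cn^{-r/(2r+1)}$.

*Step 2: oscillating alternatives.* In the rest of this section, $M\ge1$ is an integer and $\omega\ge1$ satisfies $M/\omega\le2a/5$. Set $\delta=c_3\omega^{-m}$ with $c_3$ small, and

$$(\kappa,w)=\begin{cases}(1,\ 2a/5),&r>\gamma+1,\\(0,\ M/\omega),&r\le\gamma+1.\end{cases}$$

Let $b_j$ be the convolution of $b_j^0$ with $M$ copies of the uniform density on $[0,1/\omega]$. The $b_j$ are supported in nonoverlapping subintervals of $[-a,a]$ of length $5w$. Each equals one on an interval of length $w$, and $\|b_j^{(k)}\|_\infty\le C_kw^{-k}$.

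Fix infinitely differentiable functions as follows:

- $g_0(u)=u$ on $[-a,a]$, and $g_0$ vanishes outside $[-2a,2a]$;
- $F_0$ is a distribution function with positive density and bounded derivatives, and $F_0(v)=\tau+\rho_0v$ for $|v|\le4a$;
- $\chi=1$ on $[-2a,2a]$, and $\chi$ vanishes outside $[-3a,3a]$;
- $\Psi$ has period one and mean zero, and equals one on $[-1/4,1/4]$.

Let $p$ be the density of $\xi_1$, and let $h_\theta=\sum_j\theta_jb_j/p$, extended by zero outside $[-a,a]$. When $\xi_1=u$, define the conditional distribution function of $y$ given $X$ by

$$F_\theta(y|u)=F_0\{y-g_0(u)\}+\delta\chi(y)h_\theta(u)\Psi\{\omega(u-\kappa y)\}.$$

The $y$-derivative of the second term has $\mathcal H_\gamma$ norm at most $C\delta(1+\kappa\omega)^{\gamma+1}\le Cc_3$. On its support, the first term has derivative $\rho_0$. Thus, for small $c_3$ and large $B$, $F_\theta$ is a distribution function whose errors satisfy (C2). Its density is at least $\rho_0/2$ when $|u|\le a$ and $|y|\le3a$.

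Since $\delta\omega\le c_3$, substitution shows that its $\tau$th quantile is

$$g_\theta(u)=\begin{cases}g_0(u)-\delta h_\theta(u)/\rho_0,&\kappa=1,\\ g_0(u)-\delta h_\theta(u)\Psi(\omega u)/\rho_0,&\kappa=0.\end{cases}$$

The $\mathcal H_r$ norm of $g_\theta-g_0$ is at most $C\delta$ in the first case and $C\delta\omega^r=Cc_3$ in the second. Hence (C3) holds. By (3.1), each coordinate of $\theta$ contributes at least $c\delta^2w\ge c\delta^2/q$ to the squared loss.

*Step 3: vanishing moments.* Changing $\theta_j$ changes the joint density of $(y,\xi_1)$ by $\pm\delta b_j(u)A_y(u)$, where

$$A_y(u)=\partial_y[\chi(y)\Psi\{\omega(u-\kappa y)\}].$$

This function has a Fourier expansion in $\mathrm e_l(u)=\exp(2\pi il\omega u)$, $l\ne0$. Its coefficients have absolute sum at most $C(1+\kappa\omega)1(|y|\le3a)$.

For $l\neq0$, the function $\omega\,\mathrm e_l1_{[0,1/\omega]}$ is the weak derivative of $k_l=(\mathrm e_l-1)1_{[0,1/\omega]}/(2\pi il)$, and $\int|k_l|\le1/\omega$. Multiplication by $\mathrm e_l$ distributes over convolution, so

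$$b_j\mathrm e_l=\partial_u^M\{(b_j^0\mathrm e_l)*k_l^{*M}\}.$$

Summing over $l$ gives

$$b_jA_y=\partial_u^MT_y,\qquad|T_y|\le C(1+\kappa\omega)\omega^{-M}1(|y|\le3a),\tag{S.9}$$

where $T_y$ is supported in the $j$th subinterval. In particular, $b_jA_y$ is orthogonal to all polynomials of degree less than $M$.

*Step 4: proof of (i).* Put $\eta^2=\sigma^2/(NB^2)$, and let $z=\xi_1+\eta Z$, with $Z$ an independent standard normal variable. The data of one subject can be generated from $(y,z)$ without knowing $\theta$. Indeed, draw the times and $X^\perp=X-\xi_1\phi_1$ independently, and put $\mathbf v=(\phi_1(t_j))_{j\le N}$. Then add an independent $N(0,\sigma^2I_N-\eta^2\mathbf v\mathbf v^T)$ vector to $z\mathbf v+(X^\perp(t_j))_{j\le N}$.

It therefore suffices to compare the densities $p_\theta$ of $(y,z)$. Let $\varphi$ be the $N(0,\eta^2)$ density. For neighboring indices, (S.9) gives

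$$|p_\theta-p_{\theta'}|(y,z)=\delta\Big|\int T_y(u)\varphi^{(M)}(z-u)\,du\Big|.$$

For $|y|\le3a$, we have $p_\theta(y,z)\ge c\int_{-a}^a\varphi(z-u)\,du$. Apply the Cauchy–Schwarz inequality and the Hermite identity $\int(\varphi^{(M)})^2/\varphi=M!\,\eta^{-2M}$. We obtain

$$\iint\frac{(p_\theta-p_{\theta'})^2}{p_\theta}\le C\delta^2(1+\kappa\omega)^2w\,\frac{M!}{(\omega\eta)^{2M}}.$$

Take $M=\lceil\ell\rceil$ and $\omega=C_3\{M\max(N,M)\}^{1/2}$, with $C_3\ge1$ so large that $M/\omega\le2a/5$ and $\omega^2\eta^2\ge eM$. The divergence between neighboring laws of $n$ subjects is then at most $Cn\delta^2(1+\kappa\omega)^2we^{-M}$.

If $\kappa=1$, this is at most $Cc_3^2ne^{-\ell}=Cc_3^2$. If $\kappa=0$, it is at most

$$Cc_3^2nM\omega^{-2r-1}e^{-M}\le Cc_3^2nN^{-r-1/2}e^{-\ell}\le Cc_3^2.$$

For small $c_3$, Pinsker's inequality and Assouad's lemma give the lower bound $c\omega^{-m}$. Together with Step 1, this proves (i).

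*Step 5: proof of (ii).* Let $X^0=\sum_{k\le s}\xi_k\phi_k$, where the $\phi_k$ are orthonormal cosines. Take the $\xi_k$ independent and uniform on symmetric intervals of strictly decreasing length that contain $[-a,a]$. Part (i), applied to $X^0$, proves (ii) when $N\ge\ell$. It also gives the first term of (1.2) for all $N$. It remains to prove the bound $cN^{-m}$.

Choose a constant $B_0$ that bounds $\|X^0\|_\infty$. Divide $[0,1]$ into $J$ equal cells, and draw independent uniform variables $U_l$ on $[-B_0,B_0]$. On the $l$th cell, set

$$X^1(t)=B_0\operatorname{sign}\{X^0(t)-U_l\}.$$

Then $E(X^1|X^0)=X^0$. The covariance kernel of $X^1-X^0$ is bounded by $B_0^2$ and vanishes outside the diagonal blocks, so its operator norm is at most $B_0^2/J$.

Let $\Pi$ be the projection onto the span of $\phi_1,\dots,\phi_s$, and define

$$X=X^1-\Pi(X^1-X^0)=X^0+(\mathrm{Id}-\Pi)(X^1-X^0).$$

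For large $J$, this process has the same leading $s$ eigenpairs and scores as $X^0$. It is bounded and satisfies (C1), with a constant independent of $J$. Use the response laws of Step 2, with $M=N+1$ and $\omega=C_3M$.

Fix $n$ and $N$, and let $J\to\infty$. We have $E\|X-X^1\|^2\le sB_0^2/J$, and the measurement errors are normal. Replacing $X$ by $X^1$ in the measurements thus changes the law of the data by $o(1)$ in total variation. Moreover, with probability tending to one, no subject has two times in the same cell.

The limiting experiment therefore observes normal errors added to conditionally independent variables with values $\pm B_0$ and means $X^0(t_j)$. Given the times and $\xi_2,\dots,\xi_s$, the probability of each sign pattern is a polynomial in $\xi_1$ of degree at most $N$. By (S.9), the limiting law of the data does not depend on $\theta$. Assouad's lemma applies for large $J$ and gives the bound $c\omega^{-m}\ge cN^{-m}$. ∎

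### S3. Proof of Theorem 3

Write $x=(x^\circ,u_0,\dots,u_N)$ for a value of the variables in (C5). Let $F(y|x)$ be the conditional distribution function of the response, and write $g(x)$ for its $\tau$th quantile. Let $\mathbb E_j$ integrate out $u_j$ under the law of $U_j$. These operators commute. Put

$$\Gamma=\mathrm{Id}-\prod_{j=0}^N(\mathrm{Id}-\mathbb E_j).$$

For any $N$ times, some $e_j$ vanishes at all of them, and the measurements then do not involve $U_j$. Since $\mathbb E_j(\mathrm{Id}-\Gamma)=0$, adding $(\mathrm{Id}-\Gamma)v$ to $F$ leaves the law of the data unchanged. This holds for any bounded $v(y,x)$ for which the sum is a conditional distribution function.

Choose a smooth $\chi_1$, compactly supported in $\mathcal Y$ and equal to one on an open neighborhood $\mathcal Y_1$ of $\mathcal Y_0$. Choose a smooth $\chi_0$, supported in $[-2,2]$ and equal to one on $[-1,1]$. For large $\omega$, define

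$$\chi(y,x)=\chi_1(y)\chi_0[\omega\{y-g(x)\}],\qquad\|v\|_*=\sup_x\|v(\cdot/\omega,x)\|_{\mathcal H_{\gamma+1}}.$$

Constants below may depend on $N$, but not on $\omega$ or $h$. We have $\|\chi v\|_*\le C\|v\|_*$.

By (C5), the function $u_j\mapsto g(x)$ crosses each level in $\mathcal Y$ only upward, with slope at least $c$. Hence, for fixed $y$ and fixed other coordinates, $\chi$ and its $y$-derivatives vanish outside an interval of values of $u_j$ of length $C/\omega$. Since $U_j$ has a bounded density,

$$\|\mathbb E_j(\chi v)\|_*\le(C/\omega)\|v\|_*.$$

For the Hölder quotient at two values of $y$, we use the union of the two intervals. Each $\mathbb E_j$ has norm at most one, and each term of $\Gamma$ contains at least one $\mathbb E_j$. Thus $\|\Gamma(\chi v)\|_*\le\|v\|_*/2$ for large $\omega$.

Let $\Delta(y,x)=F\{y-h(x)|x\}-F(y|x)$. By a Neumann series, the equation $v=\Delta+\Gamma(\chi v)$ has a measurable solution with $\|v\|_*\le2\|\Delta\|_*$. Define

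$$\tilde F=F+(\mathrm{Id}-\Gamma)(\chi v)=F+\Delta-(1-\chi)v.\tag{S.10}$$

We first check that $\tilde F$ is a distribution function. The difference $\tilde F-F$ vanishes for $y$ outside the support of $\chi_1$. With $\gamma'=\min(\gamma,1)$, (C2) gives

$$|\partial_y(\tilde F-F)|\le C\omega\|\Delta\|_*\le C(\omega\delta+\delta^{\gamma'}+\omega^{-\gamma'}).$$

On that support, $\partial_yF$ is bounded away from zero uniformly in $x$, because $g$ is bounded. Take $\omega$ large and then $\delta$ small. Then $\tilde F(\cdot|x)$ is a strictly increasing distribution function whose density has uniformly bounded $\mathcal H_\gamma$ norm.

We next claim that

$$\tilde F(y|x)=F\{y-h(x)|x\}\qquad\text{whenever }|y-g(x)|\le1/\omega.\tag{S.11}$$

If $y\in\mathcal Y_1$, then $\chi=1$ at such a point, and (S.11) follows from (S.10). Suppose $y\notin\mathcal Y_1$. For large $\omega$, every $x$ with $|y-g(x)|\le2/\omega$ has $h(x)=0$. Thus $\chi\Delta$ vanishes identically at this $y$. Since $\Gamma$ acts separately at each $y$, the function $\chi v=\sum_{k\ge0}(\chi\Gamma)^k(\chi\Delta)$ also vanishes there. Both sides of (S.11) then equal $F(y|x)$.

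For $|\tau'-\tau|\le\delta$, (C2) gives $|Q_y(\tau'|x)+h(x)-g(x)|\le C\delta$. This is less than $1/\omega$ for small $\delta$. Hence (S.11) gives the stated quantiles. It also shows that the density at the $\tau$th quantile is unchanged. ∎

### S4. Proof of Theorem 4

Consider two models with the same law of the data. We have $E(W_1W_2|t_1,t_2)=G(t_1,t_2)$, and $G$ is continuous. The models therefore have the same law of $X$, and we may use the same eigenfunctions in both.

For $z\in[0,1]^\infty$, put

$$q(\tau,z)=\alpha(\tau)+\sum_kf_{k,\tau}(z_k),$$

with absent components set to zero. If $X$ has finite rank, use the corresponding finite cube. The function $q$ is continuous in $z$ for the product topology. Since $\zeta=(\zeta_k)$ has full support, $q$ is nondecreasing in $\tau$ for every $z$. For a bounded continuous function $\vartheta$,

$$E\{\vartheta(y)|X\}=\Theta(\zeta),\qquad\Theta(z)=\int_0^1\vartheta\{q(\tau,z)\}\,d\tau,$$

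and $\Theta$ is bounded and continuous.

Fix $k$. For $j\ne k$, the analytic function

$$d_j(t,t')=\phi_j(t)\phi_k(t')-\phi_j(t')\phi_k(t)$$

is not identically zero, so it is nonzero almost everywhere. Choose $(t,t')$ such that $\phi_k(t)\neq0$, all these $d_j(t,t')$ are nonzero, and the two models give the same law of $(y,W_1,W_2)$ at these times.

For real $(b,b')$ near zero, the characteristic function of the errors is nonzero and cancels from the ratio

$$\frac{E\{\vartheta(y)e^{i(bW_1+b'W_2)}\}}{Ee^{i(bW_1+b'W_2)}}=\frac{E[\vartheta(y)e^{i\{bX(t)+b'X(t')\}}]}{Ee^{i\{bX(t)+b'X(t')\}}}.$$

The right side is entire in $(b,b')$. The data thus determine the expectation of $\Theta(\zeta)$ under the law tilted by $\exp\{bX(t)+b'X(t')\}$, for all real $b$ and $b'$. Under this law, the standardized scores are independent normal variables with variance one and means $\lambda_j^{1/2}\{b\phi_j(t)+b'\phi_j(t')\}$.

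For $v\in\mathbb R$, take

$$b=\frac{v}{\lambda_k^{1/2}\phi_k(t)}+T\phi_k(t'),\qquad b'=-T\phi_k(t),$$

and let $T\to\infty$. The $k$th mean remains $v$. Every other mean tends to $\pm\infty$, according to the sign of $d_j(t,t')$.

Let $z^{(k)}(u)$ have $k$th coordinate $\Phi(u)$ and $j$th coordinate $1\{d_j(t,t')>0\}$ for $j\neq k$. By bounded convergence, the data determine $E\Theta\{z^{(k)}(Z+v)\}$ for every $v$, where $Z$ is standard normal. Convolution with a normal density is injective on bounded continuous functions. Hence the data determine $\Theta\{z^{(k)}(u)\}$ for every $u$.

As $\vartheta$ varies, this determines the law of $q\{U,z^{(k)}(u)\}$ for uniform $U$. By monotonicity, it determines $q\{\tau,z^{(k)}(u)\}$ except at countably many $\tau$. Now take all $k$ and all rational $u$, and use continuity in $u$. Outside one countable set of levels, the functions $q(\tau,\cdot)$ of the two models agree along every curve $u\mapsto z^{(k)}(u)$.

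By additivity, their $k$th components differ by a constant, which is zero because the components are centered. The intercepts then agree as well. The conditional quantile functions thus agree at almost every level, and so the conditional laws of $y$ given $X$ coincide. ∎
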